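# A Short Convergence Proof for the Affine Scaling Method under Primal Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Wei's convergence theorem for the long-step affine scaling method. Assume that the linear program is primal nondegenerate, and fix any step fraction in $(0,1)$. Unless the method stops with an optimal point or a descent ray, its iterates converge to an optimal solution when the optimal value is finite, and converge in direction to a descent ray when it is $-\infty$. The dual may be degenerate and the feasible region unbounded. The main step compares each iteration with an earlier one whose reduced costs have the same signs.

## §1. Introduction

This paper reproves the main result of Wei [14, Theorems 4.1 and 4.2] on the affine scaling method for a linear programming problem (LP). Both the bounded and the unbounded case are covered, for every step fraction $\alpha\in(0,1)$. The hypothesis is Wei's condition F, a primal nondegeneracy condition recalled in Section 2.

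Convergence in the bounded case was proved by Dikin for short steps under primal nondegeneracy (see [12]), and in [13] for long steps under primal and dual nondegeneracy. Long steps under primal nondegeneracy alone are treated in [14] and by Gonzaga [2]. For $\alpha\le 2/3$ no nondegeneracy is needed [11], with simplified proofs in [6] and [7], but this does not extend to all $\alpha<1$ [5].

The shortest earlier route that we know to the bounded case has two parts.

1. The length of a step is at most a constant times the decrease of the objective, so the iterates converge. This inequality is due to Tseng and Luo [10]; see also [6], [7], the account in [1, §3], and the study of the constant in [4].
2. A brief classical argument, as in [12] and [13], shows that the limit is optimal.

The work lies in the first part. The proofs known to us use either determinant expansions, or a contradiction argument with subsequences and an error bound for linear systems.

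We keep the second part and replace the first by a single inner product (Lemma 2.2). The same inner product, with its two indices exchanged, gives Dikin's result that the reduced costs are bounded. The fact that positive diagonal scaling preserves signs was already exploited by Stewart [8] and Todd [9] to bound scaled projections. The simplification here is to apply it to two iterations of the algorithm. Lemmas 2.2 and 4.3 make up the whole proof of the bounded case, which can be read without Section 3.

The unbounded case needs, in addition, one telescoping sum of logarithms. This is a potential function in the manner of Karmarkar [3], restricted to some of the variables as in [11].

## §2. Algorithm

This section recalls the method and proves the estimate on which both cases rest. The LP problem is

$$\text{minimize } c^Tx \quad\text{over}\quad S=\{x\in R^n:\ Ax=b,\ x\ge 0\},\tag{2.1}$$

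where $A$ is an $m\times n$ matrix of rank $m<n$. We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones. A *descent ray* is a vector $\nu\ge0$ with $A\nu=0$ and $c^T\nu<0$.

**Definition 2.1** ([14]). *The condition F holds if $S\neq\emptyset$ and $AD^2A^T$ is nonsingular for every $x\in S$, where $D=\operatorname{diag}(x)$.*

The dual estimate and the vector of reduced costs at $x$ are

$$y(x)=(AD^2A^T)^{-1}AD^2c,\qquad r(x)=c-A^Ty(x).\tag{2.2}$$

They are defined for all $x>0$. Under the condition F they are defined and continuous on all of $S$. From (2.2) we have $AD^2r(x)=0$ and

$$c^Th=r(x)^Th\qquad\text{whenever } Ah=0.\tag{2.3}$$

**Algorithm A.** Fix $\alpha\in(0,1)$ and $x^{(0)}\in S$ with $x^{(0)}>0$. For $k=0,1,\dots$:

(1) Put $D_k=\operatorname{diag}(x^{(k)})$, $r^{(k)}=r(x^{(k)})$ and $g^{(k)}=D_kr^{(k)}$.

(2) If $g^{(k)}\le0$, stop.

(3) Put $p^{(k)}=g^{(k)}/\|g^{(k)}\|$ and $q_k=\max_i p_i^{(k)}\in(0,1]$.

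(4) Put $x^{(k+1)}=x^{(k)}-(\alpha/q_k)D_kp^{(k)}$.

The vector $g^{(k)}$ is the projected gradient, written $c_p^{(k)}$ in [14]. Step (2), left implicit there, covers exactly the cases in which no largest feasible step exists. In those cases the problem is solved:

- If $g^{(k)}=0$, then $r^{(k)}=0$. By (2.3) the objective is constant on $S$, so $x^{(k)}$ is optimal.
- If $0\ne g^{(k)}\le 0$, then $-D_kg^{(k)}$ is a descent ray, since by (2.3) its cost is $-\|g^{(k)}\|^2$.

From now on we assume that the algorithm does not stop. Its steps are

$$d^{(k)}:=x^{(k)}-x^{(k+1)}=t_kD_k^2r^{(k)},\qquad t_k=\frac{\alpha}{q_k\|g^{(k)}\|}>0.\tag{2.4}$$

Since $Ad^{(k)}=0$ and $x^{(k+1)}\ge(1-\alpha)x^{(k)}$, all iterates are feasible and positive. By (2.3),

$$c^Td^{(k)}=t_k\|g^{(k)}\|^2\ge\alpha\|g^{(k)}\|>0.\tag{2.5}$$

**Lemma 2.2.** *There is a constant $M>0$ such that, for all $k$,*

$$\|d^{(k)}\|_1\le M\,c^Td^{(k)}\qquad\text{and}\qquad\|r^{(k)}\|_1\le M.$$

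*Proof.* There are finitely many sign patterns in $\{+,0,-\}^n$. So for some $K$, every $r^{(k)}$ has the same pattern as some $r^{(j)}$ with $j\le K$. Let $\delta>0$ be the least absolute value of a nonzero component of $r^{(0)},d^{(0)},\dots,r^{(K)},d^{(K)}$.

Given $k$, take such a $j$. By (2.4), the four vectors $r^{(j)},d^{(j)},r^{(k)},d^{(k)}$ have the same sign pattern. Hence (2.3) gives

$$c^Td^{(k)}=(r^{(j)})^Td^{(k)}\ge\delta\|d^{(k)}\|_1,\qquad c^Td^{(j)}=(r^{(k)})^Td^{(j)}\ge\delta\|r^{(k)}\|_1.$$

Take $M=\delta^{-1}\max\{1,c^Td^{(0)},\dots,c^Td^{(K)}\}$. ∎

## §3. The Case of Unboundedness

This section describes the iterates when the total decrease

$$z_k=c^T(x^{(0)}-x^{(k)})$$

tends to infinity. The condition F is not needed here.

**Theorem 3.1.** *Assume that Algorithm A does not stop and that $z_k\to\infty$. Then $x^{(k)}/z_k$ converges to a descent ray $\nu$. If $\nu$ has $l$ positive components, then*

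$$\lim_{k\to\infty}p_i^{(k)}=\begin{cases}-1/\sqrt l,&\nu_i>0,\\ 0,&\nu_i=0.\end{cases}$$

For $k\ge1$ we rescale the iterate and the direction by putting

$$u^{(k)}=\frac{x^{(k)}}{z_k},\qquad v^{(k)}=-\frac{z_k\,g^{(k)}}{\|g^{(k)}\|^2},\qquad\theta_k=1-\frac{z_k}{z_{k+1}}\in(0,1).$$

By (2.4) and (2.5), $x_i^{(k+1)}=x_i^{(k)}(1-t_kg_i^{(k)})$ with $t_k=(z_{k+1}-z_k)/\|g^{(k)}\|^2$. Dividing by $z_{k+1}$ gives

$$u_i^{(k+1)}=u_i^{(k)}\bigl(1+\theta_k(v_i^{(k)}-1)\bigr).\tag{3.1}$$

One lemma collects the bounds needed to analyze this recursion.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, there are $k_0\ge1$ and $\theta,C>0$ such that*

$$\theta_k\ge\theta\quad\text{and}\quad |v_i^{(k)}|\le Cu_i^{(k)}\qquad(k\ge k_0,\ 1\le i\le n),\tag{3.2}$$

*and*

$$\sum_{k\ge k_0}\Bigl|\sum_{i=1}^n v_i^{(k)}(v_i^{(k)}-1)\Bigr|<\infty.\tag{3.3}$$

*Proof.* Taking $h=x^{(0)}-x^{(k)}$ in (2.3) gives

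$$z_k+e^Tg^{(k)}=(r^{(k)})^Tx^{(0)},$$

which is bounded by Lemma 2.2. Hence $\sqrt n\,\|g^{(k)}\|\ge|e^Tg^{(k)}|\ge z_k/2$ from some index $k_0$ on. For these $k$, (2.5) yields

$$z_{k+1}\ge\Bigl(1+\frac{\alpha}{2\sqrt n}\Bigr)z_k.$$

So $\theta_k$ is bounded away from $0$, and $\sum 1/z_k<\infty$. The remaining claims follow from

$$|v_i^{(k)}|=\frac{z_k^2\,|r_i^{(k)}|}{\|g^{(k)}\|^2}\,u_i^{(k)}\le4nM\,u_i^{(k)},\qquad 
\sum_{i=1}^n v_i^{(k)}(v_i^{(k)}-1)=\frac{z_k(z_k+e^Tg^{(k)})}{\|g^{(k)}\|^2}=O(1/z_k).\qquad∎$$

*Proof of Theorem 3.1.* Throughout, $k\ge k_0$. Let $B$ be the set of indices $i$ with $u_i^{(k)}\ge1/(2C)$ for all such $k$, and let $l=|B|$.

*Indices outside $B$.* If $u_i^{(k)}<1/(2C)$, then $v_i^{(k)}<1/2$ by (3.2), so $u_i^{(k+1)}\le(1-\theta/2)u_i^{(k)}$ by (3.1). By induction and (3.2), both $u_i^{(k)}$ and $v_i^{(k)}$ tend to $0$ geometrically for every $i\notin B$. Since $c^Tu^{(k)}\to-1$, the set $B$ is nonempty.

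*Indices in $B$.* By (3.3) and the geometric decay just proved, the numbers $\varepsilon_k=\sum_{i\in B}v_i^{(k)}(v_i^{(k)}-1)$ are absolutely summable. Using $(v-1)^2=v(v-1)-(v-1)$, and then (3.1) with $\log(1+s)\le s$, we get

$$\theta\sum_{i\in B}(v_i^{(k)}-1)^2\ \le\ \theta_k\varepsilon_k-\sum_{i\in B}\theta_k(v_i^{(k)}-1)\ \le\ |\varepsilon_k|+\sum_{i\in B}\bigl(\log u_i^{(k)}-\log u_i^{(k+1)}\bigr).$$

Sum over $k$. The logarithms telescope, and $u_i^{(k)}\ge1/(2C)$ on $B$, so the partial sums are bounded above. Thus $v_i^{(k)}\to1$ for $i\in B$. Consequently $p^{(k)}=-v^{(k)}/\|v^{(k)}\|$ tends to $-1/\sqrt l$ on $B$ and to $0$ elsewhere.

*The ray.* Lemma 2.2 gives $\|x^{(k)}-x^{(0)}\|_1\le Mz_k$, so $u^{(k)}$ is bounded. Since $Au^{(k)}=b/z_k\to0$, each accumulation point is a descent ray with cost $-1$ and support $B$. Let $\nu$ and $\nu'$ be two accumulation points. By (2.3), $(r^{(k)})^T\nu'=-1$. Moreover

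$$u_i^{(k)}r_i^{(k)}=-v_i^{(k)}/\|v^{(k)}\|^2\to-1/l\qquad(i\in B).$$

Passing to the limit along a subsequence with $u^{(k)}\to\nu$, we obtain $\sum_{i\in B}\nu_i'/\nu_i=l$. By symmetry $\sum_{i\in B}\nu_i/\nu_i'=l$. Add the two equations. Since $s+1/s>2$ for every positive $s\ne1$, we get $\nu=\nu'$. Hence $u^{(k)}$ converges. ∎

**Remark 3.3.** In [14, Theorem 3.2], an auxiliary result, the limit $-1/\sqrt l$ is asserted for every unbounded component of $x^{(k)}$, with $l$ the number of such components. With the condition F as in Definition 2.1, that statement needs the correction made in Theorem 3.1 above.

To see this, minimize $x_1-x_3-x_4$ subject to $x_1+x_2=1$, $x\ge0$, starting from $(\tfrac12,\tfrac12,2,1)$. The condition F holds, and at every iterate $r=(1-y,-y,-1,-1)$ with $0<y<1$. So the algorithm never stops, and $t_k\ge\alpha$. For $i=3,4$ we have $x_i^{(k+1)}=x_i^{(k)}(1+t_kx_i^{(k)})$, so both components are unbounded. But $p_3^{(k)}/p_4^{(k)}=x_3^{(k)}/x_4^{(k)}\ge2$ for all $k$, so $p_3^{(k)}$ and $p_4^{(k)}$ cannot both tend to $-1/\sqrt2$.

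## §4. Convergence

We now prove the two halves of Wei's theorem. Runs that stop were settled in Section 2.

**Theorem 4.1.** *Assume that the condition F holds and that Algorithm A does not stop. If $c^Tx$ is bounded below on $S$, then $x^{(k)}$ converges to an optimal solution of* (2.1).

**Theorem 4.2.** *Assume that the condition F holds and that Algorithm A does not stop. If $c^Tx$ is not bounded below on $S$, then $c^Tx^{(k)}\to-\infty$, the vectors $p^{(k)}$ converge to a vector $p\le0$, and $x^{(k)}/\|x^{(k)}\|$ converges to a descent ray.*

Both proofs use the following lemma.

**Lemma 4.3.** *Under the condition F, if the sequence $c^Tx^{(k)}$ is bounded below, then $x^{(k)}$ converges to an optimal solution.*

*Proof.* By hypothesis $\sum_k c^Td^{(k)}<\infty$. Lemma 2.2 gives $\sum_k\|d^{(k)}\|_1<\infty$, so $x^{(k)}$ converges to some $\bar x\in S$. By the condition F, $r^{(k)}\to\bar r:=r(\bar x)$. By (2.5), $g^{(k)}\to0$, so $\bar x_i\bar r_i=0$ for all $i$.

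Suppose that $\bar r_i<0$. By (2.4), the positive sequence $x_i^{(k)}$ is then eventually increasing. So $\bar x_i>0$, contradicting $\bar x_i\bar r_i=0$. Hence $\bar r\ge0$, and for every $x\in S$, (2.3) gives

$$c^T(x-\bar x)=\bar r^T(x-\bar x)=\bar r^Tx\ge0.\qquad∎\tag{4.1}$$

*Proof of Theorem 4.1.* The iterates are feasible, so Lemma 4.3 applies. ∎

*Proof of Theorem 4.2.* There is no optimal solution. By Lemma 4.3, the decreasing sequence $c^Tx^{(k)}$ therefore tends to $-\infty$, and Theorem 3.1 applies. ∎

The supplement in [14] on dual nondegeneracy also follows. The dual problem is *nondegenerate* if $c-A^Ty$ has exactly $m$ zero components at every basic feasible solution $y$ of $A^Ty\le c$.

**Corollary 4.4.** *If in Theorem 4.1 the dual problem is nondegenerate, then the limit $\bar x$ is an extreme point of $S$ and is the only optimal solution.*

*Proof.* Let $P$ be the support of $\bar x$. By the condition F, the columns of $A$ indexed by $P$ have rank $m$. Since $\bar r\ge0$ vanishes on $P$, the vector $y(\bar x)$ is a basic feasible solution of the dual. Hence $|P|=m$, these columns are independent, and $\bar r_i>0$ for $i\notin P$. So $\bar x$ is an extreme point. By (4.1), every optimal solution is supported in $P$, and therefore equals $\bar x$. ∎

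## References

[1] A. Barbara, An affine scaling method using a class of differential barrier functions, arXiv:1705.07667, 2017.

[2] C. C. Gonzaga, Convergence of the large step primal affine-scaling algorithm for primal non-degenerate linear programs, Technical Report, COPPE, Federal University of Rio de Janeiro, 1990.

[3] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984), 373–395.

[4] H. J. Lara, C. C. Gonzaga, L. Tunçel, On the limiting properties of the affine-scaling directions, Research Report 2003-24, Department of Combinatorics and Optimization, University of Waterloo, 2003.

[5] W. F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, SIAM J. Optim. 7 (1997), 34–46.

[6] R. D. C. Monteiro, T. Tsuchiya, Y. Wang, A simplified global convergence proof of the affine scaling algorithm, Ann. Oper. Res. 46/47 (1993), 443–482.

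[7] R. Saigal, A simple proof of a primal affine scaling method, Ann. Oper. Res. 62 (1996), 303–324.

[8] G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989), 189–193.

[9] M. J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990), 1006–1018.

[10] P. Tseng, Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Math. Programming 56 (1992), 301–319.

[11] T. Tsuchiya, M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, SIAM J. Optim. 5 (1995), 525–551.

[12] R. J. Vanderbei, J. C. Lagarias, I. I. Dikin's convergence result for the affine-scaling algorithm, Contemp. Math. 114 (1990), 109–119.

[13] R. J. Vanderbei, M. S. Meketon, B. A. Freedman, A modification of Karmarkar's linear programming algorithm, Algorithmica 1 (1986), 395–407.

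[14] Wei Zi-luan, An interior point method for linear programming, J. Comput. Math. 5 (1987), no. 4.
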